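\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\mendth}{\hfill\ensuremath{\vartriangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sat}{sat}

\title{Integral population control of irreversible dimerization networks:\\ when does moment closure matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral control of the mean of one dimer is studied for networks in which any number of monomers are produced, degraded and irreversibly bound in pairs. The exact master equation is used throughout. A network is described by a graph whose vertices are the monomers and whose edges are the dimers. For bipartite graphs, it is shown that a gain bound valid for all binding rates, all production rates and all feasible references exists if and only if the measured dimer is a bridge. The bound is then explicit and independent of the size of the network, and tracking is global. If the measured dimer lies on an even cycle, every gain leaves a persistent error for suitable rates, reference and initial state. The linearized first-moment equations do not detect this failure. For every graph, a gain bound independent of the binding rates is obtained once the production rates are bounded. When these lie in $[\Omega,\varrho\Omega]$, with $\varrho$ fixed and large enough, the best such bound for a dimer on an even cycle is of exact order $\Omega^{-1/2}$ as $\Omega\to\infty$.
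\end{abstract}

\section{Introduction}

Molecular counts fluctuate from cell to cell, so a computer that drives a cell population with a common input is usually asked to regulate an average. This was achieved with light-responsive yeast in \cite{MA11}. When the propensities are affine, the averages obey closed linear equations and integral control can be analyzed with classical tools \cite{BK12}. A single bimolecular reaction makes these equations open, because the means then depend on the covariances.

Briat and Khammash \cite{BK13} addressed this difficulty for one protein forming a homodimer. They linearized the first-moment equations with the variance regarded as an external input, and obtained a bound on the integral gain that involves neither the binding rate nor the reference. They suggested that the approach might extend to other quadratic networks, and that moment closure might not be a serious obstacle to control design. The analysis is local and assumes that the stationary moments depend continuously on the input; see also \cite{BK18}. Since the variance is itself driven by the input, it does not decide whether the master equation is stable in closed loop.

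Controllers built inside the cell raise different questions, such as ergodicity \cite{BGK16} and the loss of nonnegative equilibria \cite{PDO21}. We consider only an external controller, acting on the exact population mean.

The purpose of this paper is to determine when the suggestion of \cite{BK13} is correct. We work with irreversible dimerization networks on arbitrary graphs, a class that contains the network of \cite{BK13} and models of competitive binding and sequestration. Their reversible counterparts have been studied as computing devices \cite{PG25}, and cannot amplify a signal at deterministic equilibrium \cite{ASVS26}. The linearized first-moment equations are similarly benign: on any graph without loops, they admit a gain bound that depends only on the degradation rates, provided that the static gain is positive.

The master equation behaves differently. If the monomer mass balances determine the flux of the measured dimer, a bound of the same kind ensures global tracking of every feasible reference. If the measured dimer lies on an even cycle, no such bound exists. These two cases exhaust the bipartite graphs. We also obtain a gain bound for all graphs when the production rates are bounded. For rates of a common order $\Omega$ it decays as $\Omega^{-1/2}$, and on an even cycle this decay cannot be avoided. We know of no earlier result that characterizes, for a class of nonlinear stochastic networks, when a uniform integral gain exists.

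Several ingredients are borrowed. A dimerization network with very fast binding is a matching queue. For such queues, $\ell^1$ nonexpansiveness and the destabilizing effect of priorities appear in \cite{MP17,MBM23}, the role of the incidence matrix in determining matching rates in \cite{CMVB21}, and priorities directed along a tree in \cite{KAG25}. The coupling behind the square-root bound adapts an idea used for graphs of nonnegative Ollivier curvature \cite{Mu19}. The final convergence argument is in the spirit of low-gain integral control \cite{LRT98}, and the oscillation argument draws on relay systems \cite{An59} and cyclic feedback systems \cite{HTW77}. All the statements we need from these sources are proved below.

\textit{Outline:} Section \ref{sec:prob} introduces the networks and the control problem. Section \ref{sec:res} contains the results, and Section \ref{sec:ex} illustrates the mechanism of the instability. The longer proofs are in the Appendix.

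\section{Problem statement}\label{sec:prob}

\subsection{General framework}

Let $G=(V,E)$ be a finite connected graph without multiple edges. Loops are allowed and represent homodimers. To each vertex $i$ and each edge $f=ij$ we attach the reactions
\begin{equation}\label{eq:net}
\emptyset\xrightarrow{u_i}A_i\xrightarrow{\gamma_i}\emptyset,\qquad
A_i+A_j\xrightarrow{b_f}D_f\xrightarrow{\lambda_f}\emptyset,
\end{equation}
where $u_i\ge0$ and $\gamma_i,b_f,\lambda_f>0$. The binding propensity is $w_f(x)=b_fx_ix_j$ if $i\ne j$, and $w_f(x)=b_fx_i(x_i-1)/2$ if $i=j$. We write $\one_i$ for the unit vectors and $|\cdot|$ for the $\ell^1$ norm, and set
\[
\nu_f:=\one_i+\one_j,\qquad \gamma:=\min_i\gamma_i,\qquad\bar\gamma:=\max_i\gamma_i .
\]

One production rate, $u:=u_a$, is the control input. The others are constant. The monomer counts $X(t)$ form a Markov process with generator
\[
L_u=L_0+u\nabla,\qquad \nabla g(x):=g(x+\one_a)-g(x).
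\]
Its law is denoted by $p_t$ and its transition operators by $P_{s,t}$, or by $P^u_{t-s}$ for a constant input. The integral of $g$ against $p_t$ is written $p_tg$.

Inputs are locally Lipschitz and initial laws have moments of all orders. The process is dominated by the one without binding. Hence the Kolmogorov equations hold for functions of polynomial growth, and the moments stay bounded when the input does.

\subsection{The control problem}

The output $y$ is the mean count of one dimer $D_e$. With $\lambda:=\lambda_e$, it satisfies
\begin{equation}\label{eq:y}
\dot y=J-\lambda y,\qquad J(t):=p_tw_e .
\end{equation}
The controller is
\begin{equation}\label{eq:cl}
\dot I=\mu-y,\qquad u=\sat(k_cI),
\end{equation}
where $k_c>0$ and $\sat$ is the projection onto the actuator range, an interval with endpoints $0\le u_-<u_+\le\infty$. The range $[0,\infty)$ gives the controller of \cite{BK13}. By Duhamel's formula, the map $u\mapsto y$ is causal and locally Lipschitz. Since also $\dot I\le\mu$, the closed loop has a unique global solution.

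A constant input $u$ yields a unique stationary law $\pi_u$ (Proposition \ref{prop:pre}). Let $F(u):=\pi_uw_e$ be the stationary flux, and $F(\infty):=\liminf_{u\to\infty}F(u)$. The reference $\mu$ is called \emph{feasible} if
\begin{equation}\label{eq:feas}
F(u_-)<\lambda\mu<F(u_+).
\end{equation}
We say that $k_c$ \emph{regulates} the network if, for every feasible reference and every initial condition, $y(t)\to\mu$, $k_cI(t)$ converges to some $u^*$ with $F(u^*)=\lambda\mu$, and $p_t\to\pi_{u^*}$.

\begin{problem}\label{pb}
Given $G$, $a$, $e$ and the degradation rates, decide whether there is $\bar k>0$ such that every $k_c\in(0,\bar k)$ regulates the network for all binding rates, production rates and actuator ranges.
\end{problem}

\subsection{Main difficulties}

Suppose that $G$ has no loops. The means $m_i$ and covariances $\Sigma_{ij}$ of the monomers satisfy
\begin{equation}\label{eq:mom}
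\dot m_i=u_i-\gamma_im_i-\sum_{f=ij}b_f(m_im_j+\Sigma_{ij}).
\end{equation}
Three difficulties stand in the way of a solution.
\begin{enumerate}
\item[a)] The covariances respond to the input through an infinite hierarchy of moments.
\item[b)] The function $F$ is not explicit, is not assumed monotone, and has no positive lower bound on its slope.
\item[c)] The binding rates may be arbitrarily far apart. Some monomers may therefore remain scarce however large the production rates are, and no concentration limit applies uniformly.
\end{enumerate}

\section{Main results}\label{sec:res}

\subsection{Preliminaries}

The first result gives the open-loop properties. In particular, it proves the continuity assumed in \cite{BK13}. Lipschitz constants refer to $|\cdot|$.

\begin{proposition}\label{prop:pre}
For every input and every Lipschitz function $g$,
\begin{equation}\label{eq:lip}
\Lip(P_{s,t}g)\le\ee^{-\gamma(t-s)}\Lip(g).
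\end{equation}
Every constant input has a unique stationary law $\pi_u$. If the increments of $g$ grow at most linearly, then $u\mapsto\pi_ug$ is real analytic, with derivative
\begin{equation}\label{eq:der}
\pi_u'g=\int_0^\infty\pi_u\nabla P^u_rg\,\dd r .
\end{equation}
In particular, $F$ is real analytic.\mendth
\end{proposition}
\begin{proof}
See Appendix \ref{ap:pre}.
\end{proof}

The next result deals with difficulty b). It only requires that the output should not lag too far behind its stationary value.

\begin{lemma}\label{lem:reg}
Let $\iota\in\{0,1\}$ and $\alpha,K>0$. Assume that every closed-loop solution satisfies, for some $C_0$ depending on the solution,
\begin{equation}\label{eq:lag}
|\iota\dot y+\lambda y-F(u)|\le C_0\ee^{-\alpha t}+K\!\int_0^t\!\ee^{-\alpha(t-s)}|\dot u(s)|\dd s .
\end{equation}
If $k_cK<\alpha\lambda$, then $k_c$ regulates the network. The convergence of $y$ and $I$ is exponential whenever $F'(u^*)>0$.\mendth
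\end{lemma}
\begin{proof}
See Appendix \ref{ap:reg}.
\end{proof}

For comparison, we record what the method of \cite{BK13} predicts. The \emph{first-moment test} linearizes \eqref{eq:y}, \eqref{eq:cl} and \eqref{eq:mom} at a point with positive means and an unsaturated input, holding the covariances fixed, and checks that the resulting matrix is Hurwitz. For zero covariances, this is the linearization of the rate equations.

\begin{proposition}\label{prop:test}
Let $G$ have no loops. At every point where the linearized static gain from $u$ to $J$ is positive, the first-moment test succeeds for
\[
0<k_c<\gamma\lambda/2 .
\]
This static gain is at most $2$ in absolute value, and it is always positive when $a$ is an endpoint of $e$.\mendth
\end{proposition}
\begin{proof}
See Appendix \ref{ap:test}.
\end{proof}

\subsection{Uniform regulation result}

We call the edge $e$ \emph{determined} if there is $q\in\mathbb{R}^V$ such that
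\begin{equation}\label{eq:q}
q^T\nu_e=1,\qquad q^T\nu_f=0\quad\text{for all }f\ne e.
\end{equation}
Every bridge of a bipartite graph is determined: take $q=\pm1$ alternately on one side of the bridge, and $q=0$ on the other. Every edge of a graph whose only cycle is odd, or a loop, is also determined, because the incidence matrix is then invertible. An edge on an even cycle is never determined, since the alternating sum of the $\nu_f$ along the cycle vanishes.

\begin{theorem}[Uniform regulation]\label{th:uni}
Assume that $e$ is determined. Then every gain satisfying
\begin{equation}\label{eq:kbar}
0<k_c<\frac{\lambda\gamma^2}{\gamma+\bar\gamma}
\end{equation}
regulates the network, whatever the actuated monomer, the binding rates, the production rates and the actuator range.\mendth
\end{theorem}
\begin{proof}
See Appendix \ref{ap:uni}.
\end{proof}

The bound does not depend on the number of species. When the monomers share one degradation rate, as under dilution, it equals the bound $\gamma\lambda/2$ of Proposition \ref{prop:test}. The conclusion, however, is global and concerns the exact master equation.

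\subsection{Instability result}

\begin{theorem}[Failure on even cycles]\label{th:osc}
Assume that $e$ lies on a cycle of even length. Fix the actuated monomer, the degradation rates and $k_0>0$. There are constants $\varrho,C,c>0$ with the following property. Whenever
\[
0<k_c\le k_0\qquad\text{and}\qquad\Omega\ge C/k_c^2,
\]
one can choose positive binding rates, production rates and an actuator range in $[\Omega,\varrho\Omega]$, a feasible reference $\mu$, and $I(0)$, such that the solution starting from empty cells is bounded, never saturates, and satisfies
\begin{equation}\label{eq:osc}
\max_{t\le s\le t+1}|y(s)-\mu|\ge c\mu\qquad\text{for all }t\ge0 .
\end{equation}
\mendth
\end{theorem}
\begin{proof}
See Appendix \ref{ap:osc}.
\end{proof}

Since the solution never saturates, it is also a solution for the controller of \cite{BK13}. Since $I$ is bounded, the time average of $y$ tends to $\mu$, so \eqref{eq:osc} describes a sustained oscillation. The lower bound $c$ on its relative amplitude does not shrink as $k_c\to0$.

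If $G$ has no loops, $a$ is an endpoint of $e$ and $k_c<\gamma\lambda/2$, these same networks pass the first-moment test at every point with positive means. The oscillation is therefore a failure of that test.

\subsection{Regulation of arbitrary networks}

Knowledge of the range of the production rates restores a guarantee on every graph.

\begin{theorem}[Regulation for bounded production]\label{th:all}
Let $G$, $a$ and $e$ be arbitrary. Assume that the production rates and the actuator range lie in $[\underline u,\bar u]$, where $0\le\underline u<\bar u<\infty$. Define
\[
\alpha:=\min\Big\{\frac\gamma6,\lambda\Big\},\qquad
\Theta:=\min\Big\{\frac2\gamma,\frac4{\sqrt{\gamma\underline u}}\Big\}.
\]
Then, for all binding rates, the network is regulated by every gain satisfying
\begin{equation}\label{eq:kall}
0<k_c<\frac{\alpha^2}{2+3\bar u\Theta}.
\end{equation}
\mendth
\end{theorem}
\begin{proof}
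See Appendix \ref{ap:all}.
\end{proof}

For an interval $\mathcal U\subset[0,\infty)$, let $k^*(\mathcal U)$ be the supremum of all $\bar k\ge0$ such that every $k_c\in(0,\bar k)$ regulates the network for all binding rates, and for all production rates and actuator ranges in $\mathcal U$. Problem \ref{pb} asks whether $k^*([0,\infty))>0$.

\begin{corollary}[Classification]\label{cor}
Fix $G$, $a$, $e$ and the degradation rates.
\begin{enumerate}
\item[a)] If $G$ is bipartite, then $k^*([0,\infty))>0$ if and only if $e$ is a bridge.
\item[b)] If $e$ lies on an even cycle, then for every large enough $\varrho$ there are $\kappa_1,\kappa_2>0$ such that, for all large $\Omega$,
\[
\frac{\kappa_1}{\sqrt\Omega}\le k^*([\Omega,\varrho\Omega])\le\frac{\kappa_2}{\sqrt\Omega}.
\]
\end{enumerate}
\mendth
\end{corollary}
\begin{proof}
An edge of a bipartite graph is either a bridge or part of an even cycle, so a) follows from Theorems \ref{th:uni} and \ref{th:osc}. In b), the lower bound is \eqref{eq:kall}. The upper bound is Theorem \ref{th:osc} with $k_0=1$ and $k_c=\sqrt{C/\Omega}$.
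\end{proof}

\subsection{Additional remarks}

\begin{remark}
The network of \cite{BK13} is a single loop, which is determined. Every $\mu>0$ is feasible for the range $[0,\infty)$. Indeed, $F(0)=0$, and the stationary mean $m$ satisfies $2F=u-\gamma m$ and $2F\ge b_em(m-1)$, which force $F\to\infty$. Theorem \ref{th:uni} thus gives global tracking for $k_c<\gamma\lambda/2$. This is smaller than the local bound of \cite{BK13}. We do not claim that the constants in \eqref{eq:kbar} and \eqref{eq:kall} are optimal.\mendth
\end{remark}

\begin{remark}
In a graph that is not bipartite, an edge may be neither determined nor on an even cycle. An example is given by two monomers that form both homodimers and the heterodimer. Theorem \ref{th:all} covers such networks, but we have not settled Problem \ref{pb} for them.\mendth
\end{remark}

\section{Example}\label{sec:ex}

This section explains the instability informally and is not used in the proofs. Take four monomers $A_0,\dots,A_3$ and let all degradation rates equal $1$. The pairs $01$, $12$, $23$, $30$ bind at rates $\beta^4$, $\beta^3$, $\beta^2$, $\beta$. The production rates are $(s,1,2,3)\Omega$, with $A_0$ actuated and $D_{01}$ measured. Let $\beta$, and then $\Omega$, be large.

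The quantity $X_0-X_1+X_2-X_3$ is unchanged by binding, and its stationary mean is $(s-2)\Omega$. For $s>2$ there is a large stock of $A_0$, which captures every new $A_1$. For $s<2$ the stock is of $A_3$, which keeps both $A_0$ and $A_2$ absent. A molecule of $A_1$ then waits, and binds whichever of these two partners is produced first. Consequently,
\[
\frac{F(s\Omega)}{\Omega}\approx
\begin{cases}s/(s+2),&s<2,\\ 1,&s>2.\end{cases}
\]
The flux jumps by $\Omega/2$ across an input window of width of order $\sqrt\Omega$, which is the size of the fluctuations of the stock. The true static gain is therefore of order $\sqrt\Omega$, while Proposition \ref{prop:test} bounds the linearized one by $2$. The stock, the dimer and the integrator form a third-order loop around a near-relay, and this loop oscillates.

The first-moment test accepts every $k_c<1/2$ for this network. If any one of the other three binding reactions is removed, the graph becomes a path, and Theorem \ref{th:uni} shows that all these gains do regulate it.

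\section{Conclusion}

For irreversible dimerization on bipartite graphs, a uniform integral gain exists exactly when the measured dimer is a bridge. Mass balance then controls the unknown moments, and tracking of feasible references is global. On an even cycle, fluctuations decide how the flux is divided between competing reactions. For production rates of order $\Omega$, the gain that is safe for all binding rates then falls to order $\Omega^{-1/2}$. The remaining non-bipartite cases and reversible binding are left open.

\appendix

\subsection{Proof of Proposition \ref{prop:pre}}\label{ap:pre}

Couple two copies $X,X'$ as follows. Each reaction fires in both at the smaller of its two propensities, and fires at the excess rate in the copy with the larger one. Let $d:=|X-X'|$.

If $f=ij$ fires in $X$ alone, then $w_f(X)>w_f(X')$, so $X_i>X_i'$ or $X_j>X_j'$. Removing the molecule in excess lowers $d$ by one, and removing the other raises it by at most one. Thus binding never increases $d$. Production leaves $d$ unchanged, and degradation lowers it by one at a rate of at least $\gamma d$. Hence
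\[
\E d(t)\le\ee^{-\gamma(t-s)}\E d(s),
\]
which gives \eqref{eq:lip}. Existence of $\pi_u$, with all its moments, follows from domination by the process without binding. Uniqueness follows from the contraction.

Let $\mathcal Q$ be the space of functions with finite norm $|g(0)|+[g]$, where
\[
[g]:=\sup_{x,i}\frac{|g(x+\one_i)-g(x)|}{1+|x|}.
\]
It contains $w_e$. Start the coupling from $x$ and $x+\one_i$, so that $d\in\{0,1\}$ at all times. The Cauchy--Schwarz inequality and the bound $\E(1+|X(r)|)^2\le C(1+|x|)^2$ give
\[
[P^u_rg]\le C\ee^{-\gamma r/2}[g].
\]
Therefore $\hat g:=\int_0^\infty(P^u_rg-\pi_ug)\dd r$ belongs to $\mathcal Q$, the operator $T_ug:=\nabla\hat g$ is bounded on $\mathcal Q$, and $-L_u\hat g=g-\pi_ug$. Integrating the last identity against $\pi_{u'}$, and using $\pi_{u'}L_{u'}\hat g=0$, yields
\[
\pi_{u'}g=\pi_ug+(u'-u)\,\pi_{u'}T_ug .
\]
By iteration, $\pi_{u'}g=\sum_{n\ge0}(u'-u)^n\pi_uT_u^ng$ for $u'$ near $u$. This proves analyticity and \eqref{eq:der}.

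We record a consequence. Differentiating $s\mapsto\pi_{u(s)}P_{s,t}g$ gives
\[
(\pi_{u(t)}-p_t)g=(\pi_{u(0)}-p_0)P_{0,t}g+\int_0^t\dot u(s)\,\pi'_{u(s)}P_{s,t}g\,\dd s .
\]
By \eqref{eq:lip} and \eqref{eq:der}, $|\pi_u'g|\le\Lip(g)/\gamma$. Hence, when $\Lip(g)\le1$,
\begin{equation}\label{eq:a}
|(\pi_{u(t)}-p_t)g|\le C\ee^{-\gamma t}+\frac1\gamma\int_0^t\ee^{-\gamma(t-s)}|\dot u(s)|\dd s,
\end{equation}
where $C$ depends on the initial condition.

\subsection{Proof of Lemma \ref{lem:reg}}\label{ap:reg}

Let $\xi:=k_cI$ and
\[
\Phi(\xi):=\int_0^\xi\big(F(\sat s)-\lambda\mu\big)\dd s .
\]
By \eqref{eq:feas}, $\Phi(\xi)\to\infty$ as $|\xi|\to\infty$. By analyticity, $\Phi'$ has finitely many zeros, all in $(u_-,u_+)$.

Write the right-hand side of \eqref{eq:lag} as $K\zeta$, so that $\dot\zeta=-\alpha\zeta+|\dot u|$, and note that $|\dot u|\le|\dot\xi|$. From \eqref{eq:cl},
\begin{equation}\label{eq:xi}
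\iota\ddot\xi+\lambda\dot\xi+k_c\Phi'(\xi)=-k_cr,\qquad|r|\le K\zeta,
\end{equation}
where $r:=\iota\dot y+\lambda y-F(u)$. The function
\[
W:=\frac\iota2\dot\xi^2+k_c\Phi(\xi)+\frac{k_cK}2\zeta^2
\]
therefore satisfies
\[
\dot W\le-\lambda\dot\xi^2+2k_cK\zeta|\dot\xi|-k_cK\alpha\zeta^2 .
\]
This quadratic form is negative definite because $k_cK<\alpha\lambda$. Thus $\xi$ is bounded and $\dot\xi\in L^2$.

Since $u$ is bounded, so are $J$, $y$ and $\ddot\xi=-k_c\dot y$. Barbalat's lemma gives $\dot\xi\to0$, that is, $y\to\mu$. It follows that $\zeta\to0$. Integrating \eqref{eq:xi} over $[t,t+1]$ shows that $\Phi'(\xi(t))\to0$. Hence $\xi$ converges to a zero $u^*$ of $\Phi'$, and $p_t\to\pi_{u^*}$ by \eqref{eq:a}.

Finally, let $F'(u^*)>0$ and $\tilde\xi:=\xi-u^*$. For large $t$, \eqref{eq:xi} gives
\[
\frac{\dd}{\dd t}\Big(\iota\tilde\xi\dot\xi+\frac\lambda2\tilde\xi^2\Big)\le\iota\dot\xi^2-c\tilde\xi^2+C\zeta^2
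\]
for some $c,C>0$. Add a small multiple of the bracket to $W-k_c\Phi(u^*)$. The sum is comparable to $\iota\dot\xi^2+\tilde\xi^2+\zeta^2$ and decays exponentially. When $\iota=0$, the decay of $\dot\xi$ follows from \eqref{eq:xi}.

\subsection{Proof of Proposition \ref{prop:test}}\label{ap:test}

Let $\tilde m$ be the impulse response of the linearization of \eqref{eq:mom}. Put $v_i:=\tilde m_i/m_i$ and $\Gamma:=\mathrm{diag}(\gamma_i)$. Then $\tilde m(0)=\one_a$ and
\[
\dot{\tilde m}=-\Gamma\tilde m-\sum_f\nu_f\tilde J_f,\qquad
\tilde J_f:=b_fm_im_j(v_i+v_j).
\]
Since $\tilde J_f(\mathrm{sign}\,v_i+\mathrm{sign}\,v_j)\ge0$, we have $\frac{\dd}{\dd t}|\tilde m|\le-|\Gamma\tilde m|$. This holds for any initial state, so the plant matrix is Hurwitz. With $T_f(t):=\int_t^\infty\tilde J_f$, it also gives
\[
\Big|\sum_f\nu_fT_f(t)\Big|=\Big|\tilde m(t)-\int_t^\infty\Gamma\tilde m\Big|\le2|\tilde m(t)|\le2\ee^{-\gamma t}.
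\]

We claim that $|T_e(t)|\le2\ee^{-\gamma t}$. Put $\bar v:=\int_t^\infty v$. By symmetry, assume $T_e(t)>0$ and $e=ij$ with $\bar v_i\ge\bar v_j$. Let $\psi_l$ equal $1$ if $\bar v_l\ge\bar v_i$, equal $-1$ if $\bar v_l\le-\bar v_i$, and vanish otherwise. Then $T_f\,\psi^T\nu_f\ge0$ for all $f$, and $\psi^T\nu_e\ge1$. Hence $T_e\le\psi^T\sum_f\nu_fT_f$, which proves the claim.

The transfer function from $u$ to $J$ is $H(s)=H(0)-s\hat T_e(s)$, where $H(0)=T_e(0)$ and $\hat T_e$ is the Laplace transform. In particular, $|H(0)|\le2$. A closed-loop eigenvalue with $\Re s\ge0$ solves $s(s+\lambda)+k_cH(s)=0$. If $H(0)>0$, then $s\ne0$ and
\[
s+\lambda+k_cH(0)/s=k_c\hat T_e(s).
\]
The left side has real part at least $\lambda$, and the right side has modulus at most $2k_c/\gamma$. No such eigenvalue exists if $k_c<\gamma\lambda/2$.

For $t=0$, the vector $\bar v$ solves
\[
\gamma_im_i\bar v_i+\sum_{f=ij}b_fm_im_j(\bar v_i+\bar v_j)=(\one_a)_i .
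\]
At a vertex maximizing $|\bar v_i|$, the left side is nonzero and has the sign of $\bar v_i$. Therefore $\bar v_a>|\bar v_j|$ for all $j\ne a$, and $H(0)>0$ when $a$ is an endpoint of $e$.

\subsection{Proof of Theorem \ref{th:uni}}\label{ap:uni}

We may assume $\max_i|q_i|\le1$ in \eqref{eq:q}. Indeed, $|q_i|$ is constant on each component of $G-e$. If there is one component, this constant is $1/2$. If there are two, choose an endpoint $i$ of $e$ with $q_i\ne0$, and replace $q$ by $q/q_i$ on its component and by $0$ on the other.

Let $g_1(x):=q^Tx$ and $g_2(x):=\sum_iq_i\gamma_ix_i$, so that $\Lip(g_1)\le1$ and $\Lip(g_2)\le\bar\gamma$. By \eqref{eq:q},
\[
w_e=\sum_iq_iu_i-g_2-L_ug_1 .
\]
Integrating against $p_t$ and against $\pi_{u(t)}$, and subtracting, gives
\begin{equation}\label{eq:bal}
J-F(u)=(\pi_{u(t)}-p_t)g_2-p_tL_{u(t)}g_1 .
\end{equation}

The first term is bounded by $\bar\gamma$ times the right-hand side of \eqref{eq:a}. For the second, differentiate $s\mapsto p_sL_{u(s)}P_{s,t}g_1$. The terms coming from the forward and backward equations cancel, leaving
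\[
p_tL_{u(t)}g_1=p_0L_{u(0)}P_{0,t}g_1+\int_0^t\dot u(s)\,p_s\nabla P_{s,t}g_1\,\dd s .
\]
The mean jump rate under $p_0$ is finite and the jumps have size at most $2$. So \eqref{eq:lip} yields
\[
|p_tL_{u(t)}g_1|\le C\ee^{-\gamma t}+\int_0^t\ee^{-\gamma(t-s)}|\dot u(s)|\dd s .
\]
Since $J=\dot y+\lambda y$, identity \eqref{eq:bal} now gives \eqref{eq:lag} with $\iota=1$, $\alpha=\gamma$ and $K=1+\bar\gamma/\gamma$. The condition $k_cK<\alpha\lambda$ of Lemma \ref{lem:reg} is \eqref{eq:kbar}.

\subsection{Proof of Theorem \ref{th:osc}}\label{ap:osc}

We construct the network, show that it acts as a relay, and then close the loop.

\paragraph{Construction}
Take an even cycle through $e$, of length $n\ge4$, and a shortest path $a=a_0,\dots,a_l$ from $a$ to the cycle, possibly with $l=0$. Let $\mathcal H$ be the union of the two. Label the cycle $c_0,\dots,c_{n-1}$, with edges $f_j:=c_{j-1}c_j$ for $1\le j\le n$, where $c_n:=c_0$. Write $f_j':=a_{j-1}a_j$. Let $\sigma_i=\pm1$ alternate along the edges of $\mathcal H$, with $\sigma_{c_0}=1$.

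We choose the labels so that
\begin{equation}\label{eq:label}
\begin{gathered}
a_l\in\{c_0,c_{n-1}\},\qquad e=f_h\ \text{ with }\ h\le n-1,\\
\sigma_a=(-1)^{h+1}.
\end{gathered}
\end{equation}
This is possible. Suppose that $e$ is the $i$th edge of the cycle counted from $a_l$, with $i\le n/2$. One labeling has $a_l=c_0$, $h=i$ and $\sigma_a=(-1)^l$. Another has $a_l=c_{n-1}$, $h=n-i$ and $\sigma_a=(-1)^{l+1}$. As $n$ is even, exactly one of them satisfies \eqref{eq:label}.

Rank the edges of $\mathcal H$ in the decreasing order
\[
f_1',\dots,f_l',\ f_1,\dots,f_n,
\]
and give them the binding rates $\beta^{l+n},\dots,\beta^2,\beta$. All other edges have rate $1/\beta$.

For $R\ge3$, define the nominal fluxes
\[
\begin{gathered}
\phi(f_1)=1,\qquad\phi(f_2)=0,\qquad\phi(f_n)=\phi(f_j')=R,\\
\phi(f_j)=2\quad\text{for }3\le j\le n-1 .
\end{gathered}
\]
A vertex $i$ of $\mathcal H$ has production rate $u_i^0:=\Omega\sum\phi(f)$, the sum being over the edges of $\mathcal H$ at $i$. Thus $\sum_{i\in\mathcal H}\sigma_iu_i^0=0$. The other vertices have production rate $\Omega$. The input and its range are given by
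\[
u=u_a^0+\Omega\vartheta,\qquad|\vartheta|\le R-2 .
\]
All these rates lie in $[\Omega,3R\Omega]$.

Finally, set $\theta:=\frac12\ee^{-4-2R}$ and
\[
\ell(z):=\gamma_{c_0}\max\{z,0\}+\gamma_{c_{n-1}}\min\{z,0\},
\]
and define
\[
\begin{gathered}
\dot z=\sigma_a\Omega\vartheta-\ell(z),\qquad z(0)=0,\\
\rho:=(-1)^h\big(J/\Omega-\phi(e)\big).
\end{gathered}
\]

\paragraph{The network acts as a relay}

\begin{lemma}\label{lem:open}
Fix $R$ and $\delta>0$. There are $C_1,\Omega_1$ such that, for each $\Omega\ge\Omega_1$ and all large enough $\beta$, the following holds. For every input in the above range, starting from empty cells, and for every time interval $\Delta$ of length $|\Delta|\le1$,
\begin{enumerate}
\item[i)] $-\delta\le\int_\Delta\rho\le|\Delta|+\delta$;
\item[ii)] $\int_\Delta\rho\le\delta$ if $z\ge C_1\sqrt\Omega$ on $\Delta$;
\item[iii)] $\int_\Delta\rho\ge2\theta|\Delta|-\delta$ if $z\le-C_1\sqrt\Omega$ on $\Delta$.\mendth
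\end{enumerate}
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on $G$, $R$ and the degradation rates. All estimates are uniform in the input and in $\Delta=[s,s']$. Let $N_f(\Delta)$ count the bindings along $f$ during $\Delta$, so that $\E N_e(\Delta)=\int_\Delta J$.

\textbf{Step 1: instantaneous binding.} Put $s_0:=\max\{0,s-\Omega\}$ and restart the process from the empty state at time $s_0$. By the coupling of Appendix \ref{ap:pre}, the original and restarted processes agree from time $s$ on, except with probability $O(\Omega\ee^{-\gamma\Omega})$.

Consider the following \emph{priority model} on $\mathcal H$, also empty at time $s_0$. Production and degradation are unchanged. A new molecule binds immediately along the highest-ranked edge whose other end is occupied, and is stored if there is no such edge. Two adjacent vertices are then never occupied together.

Fix $\Omega$. Outside an event of arbitrarily small probability, the number of molecules produced in $[s_0,s']$ is bounded by a constant. With boundedly many molecules, the binding that the priority rule prescribes after a production event is faster than all competing transitions by a factor of order $\beta$, and it occurs after a mean delay of order $1/\beta$. Bindings outside $\mathcal H$ have a total rate of order $1/\beta$. Hence the restarted process and the priority model can be coupled so that their values of $N_e(\Delta)$ agree with probability tending to one as $\beta\to\infty$. Steps 2 to 4 concern the priority model.

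\textbf{Step 2: only two monomers accumulate.} Call a vertex of $\mathcal H$ \emph{minor} if it is neither $c_0$ nor $c_{n-1}$. Let $T_*$ be the first time at which a minor count exceeds $\Omega^{1/3}$. For a small $\varepsilon>0$ and an interval $\Delta'\subset[s_0,s']$, set
\[
\mathcal E(\Delta'):=\varepsilon\Omega|\Delta'|+\Omega^{1/4}.
\]
Let $\mathcal G$ be the event that, for every such $\Delta'$:
\begin{itemize}
\item each production count is within $\mathcal E(\Delta')$ of its mean;
\item at most $\mathcal E(\Delta')$ minor molecules degrade in $\Delta'$ up to time $T_*$.
\end{itemize}
These degradations are dominated by a Poisson process of rate $O(\Omega^{1/3})$. For a single interval, Chernoff's bound gives a failure probability that is exponentially small in $\Omega^{1/4}$, even with $\mathcal E/2$ in place of $\mathcal E$. A union bound over the $O(\Omega^4)$ intervals with endpoints on a grid of mesh $1/\Omega$ shows that $\mathbb P(\mathcal G)\to1$ as $\Omega\to\infty$.

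We claim that, on $\mathcal G$ and up to time $T_*$, all minor counts are $O(\Omega^{1/4})$ and, on every $\Delta'$,
\begin{align}
N_{f_j'}&=\Omega\int_{\Delta'}\big(R+(-1)^{j-1}\vartheta\big)+O(\mathcal E),\label{eq:tail}\\
N_{f_j}&=\Omega\phi(f_j)|\Delta'|+(-1)^jN_{f_2}+O(\mathcal E),\label{eq:cyc}
\end{align}
for $1\le j\le l$ and $1\le j\le n-1$, respectively. For $j=1$, \eqref{eq:cyc} implies
\begin{equation}\label{eq:probe}
0\le N_{f_2}\le\Omega|\Delta'|+O(\mathcal E).
\end{equation}

We treat the minor vertices in the order $a_0,\dots,a_{l-1}$, $c_1,\dots,c_{n-2}$. Once the count at a vertex is known to be $O(\Omega^{1/4})$, the mass balance at that vertex gives the next relation in \eqref{eq:tail} or \eqref{eq:cyc}. It therefore suffices to bound each count using the earlier relations.

Let $i$ be minor, and let $i^+$ be the next vertex, so that $a_{j-1}^+=a_j$ and $c_j^+=c_{j+1}$. While $i$ is occupied, every new molecule of $i^+$ binds along $ii^+$ or along a higher-ranked edge. A higher-ranked edge at $i^+$ exists only when $i=c_{n-2}$, $a_l=c_{n-1}$ and $l\ge1$, in which case it is $f_l'$.

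The table below refers to an interval $\Delta'$ during which $i$ is occupied. It lists an upper bound for the production at $i$ minus the bindings along its other edge, and a lower bound for the bindings along $ii^+$. The entries are in units of $\Omega|\Delta'|$, up to errors $O(\mathcal E)$.
\[
\begin{array}{l|c|c}
i&\text{net supply}&\text{removal}\\\hline
a_j,\ 0\le j<l&2R-2&2R\\
c_1&1&2\\
c_j,\ 2\le j\le n-3&3&4\\
c_{n-2}&3&2+R-(R-2)=4
\end{array}
\]
Apply this to the interval that begins when $i$ last became occupied. The count at its end is at most $1-\Omega|\Delta'|+O(\mathcal E)$, which is $O(\Omega^{1/4})$ if $\varepsilon$ is small enough. This proves the claim. For large $\Omega$, it also shows that $T_*>s'$ on $\mathcal G$.

\textbf{Step 3: the stock follows $z$.} The quantity $Z:=\sum_{i\in\mathcal H}\sigma_iX_i$ is unchanged by binding. Before $T_*$,
\[
Z=X_{c_0}-X_{c_{n-1}}+O(\Omega^{1/3}),\qquad X_{c_0}X_{c_{n-1}}=0 .
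\]
Hence $D:=Z-z$ satisfies
\[
\dd D=\big(\ell(z)-\ell(Z)+O(\Omega^{1/3})\big)\dd t+\dd M,
\]
where $M$ is a martingale whose expected quadratic variation grows at rate $O(\Omega)$.

We have $D(\ell(Z)-\ell(z))\ge\gamma D^2$. It\^o's formula for $\ee^{\gamma t}D^2$, stopped at $T_*$, then gives
\[
\E\big[D(s)^2;\,T_*>s\big]\le\ee^{-\gamma(s-s_0)}z(s_0)^2+O(\Omega)=O(\Omega).
\]
The last step uses $z(0)=0$ if $s_0=0$, and $z=O(\Omega)$ and $s-s_0=\Omega$ otherwise. Doob's and Gronwall's inequalities extend the bound to $\Delta$. Therefore
\begin{equation}\label{eq:stock}
\sup_\Delta|Z-z|\le C_1\sqrt\Omega/2
\end{equation}
outside an event of probability $O(C_1^{-2})+\mathbb P(\mathcal G^c)$.

\textbf{Step 4: the flux along $f_2$.} Assume $\mathcal G$ and \eqref{eq:stock}, with $\Omega$ large. In case ii), $c_0$ is occupied throughout $\Delta$. Then $c_1$ is empty and each new molecule of $c_1$ binds along $f_1$. Hence $N_{f_2}(\Delta)=0$.

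In case iii), $c_{n-1}$ is occupied, so $c_0$ is empty. Divide $\Delta$ into slots of length $1/\Omega$. Call a slot \emph{good} if the molecules of $c_0,c_1,c_2$ produced in it are exactly one of $c_1$ followed by one of $c_2$. The production rates of these three species are at most $(1+2R)\Omega$, exactly $\Omega$, and exactly $2\Omega$. Slots are therefore good independently, with probability at least $\ee^{-4-2R}=2\theta$.

In a good slot, either a molecule of $c_1$ degrades or a binding along $f_2$ occurs, because $f_2$ is the highest-ranked edge at $c_2$. By Chebyshev's inequality, with a further exceptional probability tending to zero,
\[
N_{f_2}(\Delta)\ge2\theta\Omega|\Delta|-O(\varepsilon\Omega+\Omega^{1/4}).
\]

\textbf{Step 5: expectations.} By \eqref{eq:cyc},
\[
(-1)^h\Big(\frac{N_e(\Delta)}\Omega-\phi(e)|\Delta|\Big)=\frac{N_{f_2}(\Delta)}\Omega+O(\varepsilon+\Omega^{-3/4}).
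\]
With \eqref{eq:probe} and Step 4, this gives pathwise versions of i)--iii). By Step 1, they hold for the original process outside an event of small probability $\mathsf p$.

In that process, $N_e(\Delta)$ is at most the number of monomers present at time $s$ plus the number produced in $\Delta$. Thus $\E N_e(\Delta)^2=O(\Omega^2)$, and the exceptional event contributes $O(\sqrt{\mathsf p})$ to $\int_\Delta\rho$. Choosing $\varepsilon$ small, and then $C_1$, $\Omega$ and $\beta$ large in this order, completes the proof.
\end{proof}

\paragraph{A perturbed relay loop cannot settle}

\begin{lemma}\label{lem:relay}
Let $\ell$ be linear on each half-line, with $\ell(0)=0$ and slopes in $[\gamma,\bar\gamma]$. Let $0<\delta<\theta<1$. Consider a $C^1$ solution of
\begin{equation}\label{eq:relay}
\dot z=v-\ell(z),\qquad\dot v=-\eta,\qquad\dot\eta=-\lambda\eta+\omega(t),
\end{equation}
with $z(0)=v(0)=0$ and $\theta\le\lambda|\eta(0)|\le3$. Assume that, on every interval $\Delta$ of length at most $1$,
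\begin{equation}\label{eq:H}
\begin{gathered}
\Big|\int_\Delta\omega\Big|\le|\Delta|+\delta,\\
\pm\int_\Delta\omega\ge\theta|\Delta|-\delta\quad\text{if }\pm z\ge\delta\text{ on }\Delta .
\end{gathered}
\end{equation}
Then $|v|\le B$ as long as these hypotheses hold, where $B$ depends only on $\lambda,\gamma,\bar\gamma$. Moreover, for given $\lambda,\ell,\theta$, one can choose $\delta$ so that every such solution on $[0,\infty)$ satisfies $\max_{[t,t+1]}|\eta|\ge\delta$ for all $t\ge0$.\mendth
\end{lemma}

\begin{proof}
For an interval of any length, \eqref{eq:H} implies $|\int_\Delta\omega|\le2|\Delta|+1$. It also implies $\pm\int_\Delta\omega\ge-\delta$ if $\pm z\ge\delta$ on $\Delta$.

\textbf{Step 1: boundedness.} Integrating by parts in the variation of constants formula gives $|\eta|\le B_1:=1+5/\lambda$. Almost everywhere, $\ddot z=-\eta-\kappa(t)\dot z$ with $\kappa(t)\ge\gamma$, so $|\dot z|\le B_1/\gamma$. Thus $v\ge B_2:=B_1/\gamma+\bar\gamma$ implies $z\ge1$. On an interval $[s,t]$ where $v\ge B_2$,
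\[
\lambda\big(v(t)-v(s)\big)=\eta(t)-\eta(s)-\int_s^t\omega\le2B_1+1 .
\]
The same argument applies to $-v$. Hence $|v|\le B:=B_2+(2B_1+1)/\lambda$, and $z$ is bounded too.

\textbf{Step 2: a forbidden region.} The solution never enters the set
\[
\{z>\delta,\ v<0,\ \eta<-\delta\}.
\]
Suppose it is in this set at time $t$. Let $(s,t]$ be the maximal interval on which $z>\delta$, $v<0$ and $\eta<0$. On it, $z$ decreases, $v$ increases, and $\eta(t)-\eta(s)\ge-\delta$. The three strict inequalities therefore also hold at time $s$. This forces $s=0$, contradicting $z(0)=0$. The opposite set is excluded in the same way.

\textbf{Step 3: limit solutions.} Take a sequence of solutions on $[0,\infty)$ with $\delta\to0$, each shifted by an arbitrary time. By Step 1 and \eqref{eq:H}, they are bounded and asymptotically equicontinuous. A subsequence converges locally uniformly to a Lipschitz solution of \eqref{eq:relay}, with $\omega:=\dot\eta+\lambda\eta$. By \eqref{eq:H} and Step 2, this limit satisfies
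\begin{equation}\label{eq:limit}
z\omega\ge\theta|z|\quad\text{a.e.},\qquad(z,v,\eta)\notin\pm\mathcal O,
\end{equation}
where $\mathcal O:=\{z>0,\ v<0,\ \eta<0\}$.

For $W:=v^2+2z\eta+zv$, we compute
\[
\dot W=v^2+2z\omega-\ell(z)(2\eta+v)-(2\lambda+1)z\eta .
\]
So there is $r\in(0,\theta/\lambda)$ such that every limit solution satisfies
\begin{equation}\label{eq:chet}
\dot W\ge v^2+\theta|z|
\end{equation}
while it is in the ball of radius $r$ about the origin.

\textbf{Step 4: the origin is avoided.} We claim that, for small $\delta$, all solutions stay outside a fixed neighborhood of the origin. Otherwise there are solutions with $\delta\to0$ that come arbitrarily close to it. Each starts outside the ball of radius $r$. Shift it to its last entry into that ball before the close approach. The resulting limit solution starts on the sphere and stays in the ball on $[0,T)$, where $T\le\infty$ is the first time it reaches the origin.

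If $T=\infty$, then \eqref{eq:chet} and Barbalat's lemma give $z,v\to0$, and then $\eta=-\dot v\to0$. In both cases the state tends to the origin as $t\to T$. Hence $W\le0$ on $[0,T)$.

If $z(t_1)=0$ for some $t_1<T$, then $W(t_1)=v(t_1)^2\ge0$. So $W$ vanishes on $[t_1,T)$, and by \eqref{eq:chet} so do $z$, $v$ and $\eta$. This contradicts the definition of $T$. Thus $z$ has a constant sign, say positive. Then $\dot\eta\ge\theta-\lambda\eta$, and $\eta$ can tend to zero only if $\eta<0$ on $[0,T)$. Consequently $v$ increases to zero, so $v<0$. The solution lies in $\mathcal O$, contrary to \eqref{eq:limit}.

\textbf{Step 5.} Suppose that the last assertion of the lemma fails for all small $\delta$. Then some limit solution has $\eta=0$ on $[0,1]$. On this interval $\omega=0$, so $z=0$ by \eqref{eq:limit}, and hence $v=0$. This contradicts Step 4.
\end{proof}

\paragraph{Closing the loop}
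Take $B$ from Lemma \ref{lem:relay} and set $R:=3+k_0B$ and $\varrho:=3R$. This fixes $\theta$. Take $\delta$ from Lemma \ref{lem:relay}, applied to the function $z\mapsto\sigma_a\ell(\sigma_az)$. Take $C_1$ and $\Omega_1$ from Lemma \ref{lem:open}, with $\Omega_1>(\bar\gamma C_1)^2$. Let
\[
C:=\max\{k_0^2\Omega_1,\ C_1^2/\delta^2\}.
\]
Given $k_c\le k_0$ and $\Omega\ge C/k_c^2$, choose $\beta$ as in Lemma \ref{lem:open}, and set
\[
\lambda\mu:=\Omega\big(\phi(e)+(-1)^h\theta\big),\qquad k_cI(0):=u_a^0 .
\]
Then $\theta\le\lambda\mu/\Omega\le3$. By \eqref{eq:label},
\begin{equation}\label{eq:omega}
\omega:=(J-\lambda\mu)/\Omega=\sigma_a(\theta-\rho).
\end{equation}

For the constant inputs $\vartheta=\pm(R-2)$, we eventually have $\pm\sigma_az\ge C_1\sqrt\Omega$. Lemma \ref{lem:open} and \eqref{eq:omega} give $\pm(F(u_\pm)-\lambda\mu)\ge(\theta-\delta)\Omega>0$. The reference is therefore feasible.

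In closed loop, define
\[
\hat z:=\frac{\sigma_az}{k_c\Omega},\qquad v:=\frac{I-I(0)}\Omega,\qquad\eta:=\frac{y-\mu}\Omega .
\]
Until the input saturates, $\vartheta=k_cv$, and $(\hat z,v,\eta)$ solves \eqref{eq:relay} with $\sigma_a\ell(\sigma_a\,\cdot)$ in place of $\ell$. Since $k_c\Omega\delta\ge C_1\sqrt\Omega$, Lemma \ref{lem:open} and \eqref{eq:omega} give \eqref{eq:H}. Lemma \ref{lem:relay} then yields $|\vartheta|\le k_0B<R-2$, so saturation never occurs and the solution is bounded. It also yields
\[
\max_{[t,t+1]}|y-\mu|\ge\delta\Omega\ge\delta\lambda\mu/3\qquad\text{for all }t\ge0,
\]
which is \eqref{eq:osc} with $c=\delta\lambda/3$.

\subsection{Proof of Theorem \ref{th:all}}\label{ap:all}

\textbf{Step 1: a faster coupling.} Modify the coupling of Appendix \ref{ap:pre} by producing $A_i$ independently in the two copies whenever $X_i\ne X_i'$. While $d\ge1$, production now moves $d$ up and down by one at equal rates, each at least $\underline u$. Let $\mathcal L$ be the generator of the pair. For a concave increasing function $\psi$ and $d\ge1$,
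\begin{align*}
\mathcal L\psi(d)\le{}&\underline u\big(\psi(d+1)+\psi(d-1)-2\psi(d)\big)\\
&-\gamma d\big(\psi(d)-\psi(d-1)\big).
\end{align*}
We claim that there is such a $\psi$ with
\begin{equation}\label{eq:psi}
\psi(0)=0,\quad\psi(1)\le\Theta,\quad\mathcal L\psi\le-1-\frac\gamma2\psi\ \text{ for }d\ge1 .
\end{equation}
If $\Theta=2/\gamma$, take $\psi(d)=2d/\gamma$. Otherwise put $\varsigma:=\sqrt{\underline u/\gamma}$ and $n_0:=\lfloor\varsigma\rfloor$, and define
\[
\underline u\,\psi(d):=(n_0+2\varsigma)d+\sum_{j=1}^d\max\{n_0+1-j,0\}.
\]
The sum is at most $n_0d$. Its second difference is $-1$ for $1\le d\le n_0$ and $0$ afterwards. Therefore
\[
\underline u\Big(\mathcal L\psi+\frac\gamma2\psi\Big)\le-\underline u\,1_{\{d\le n_0\}}-\gamma\varsigma d\le-\underline u ,
\]
and $\psi(1)\le4\varsigma/\underline u=\Theta$. This proves \eqref{eq:psi}.

Let $\tau$ be the time, measured from the start of the coupling, at which the copies meet. Since $3\alpha\le\gamma/2$, Dynkin's formula gives
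\begin{equation}\label{eq:dyn}
\begin{gathered}
\E\int_0^\tau\ee^{\alpha r}\big(1+2\alpha\psi(d(r))\big)\dd r\le\psi(d(0)),\\
\E\ee^{\alpha\tau}\le1+\alpha\psi(d(0)).
\end{gathered}
\end{equation}

\textbf{Step 2: the effect of one molecule.} Define
\[
Y_{s,t}:=\int_s^t\ee^{-\lambda(t-r)}P_{s,r}w_e\,\dd r,
\]
so that $y(t)=\ee^{-\lambda t}y(0)+p_0Y_{0,t}$. We show that, for all $x$ and $i$,
\begin{multline}\label{eq:grad}
|Y_{s,t}(x+\one_i)-Y_{s,t}(x)|\\
\le\ee^{-\alpha(t-s)}\big(2+(2\bar u+w_e(x))\Theta\big).
\end{multline}
Start the coupling at time $s$ from $x$ and $x+\one_i$, and measure time from $s$. The copies have the same bindings after $\tau$, and $\alpha\le\lambda$. It is therefore enough to show, for each copy, that
\[
\E\sum\ee^{\alpha r}\le2+(2\bar u+w_e(x))\Theta,
\]
where the sum runs over its bindings along $e$ at times $r\le\tau$.

Label the molecules, choosing the reactants uniformly at each reaction, and call those belonging to $x$ \emph{old}. Each binding along $e$ is of at least one of three kinds.
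\begin{itemize}
\item Both reactants are old. Such bindings have intensity at most $w_e(x)$. By \eqref{eq:dyn}, they contribute at most $w_e(x)\Theta$.
\item One reactant is the added molecule. This happens at most once and contributes at most $\E\ee^{\alpha\tau}\le1+\alpha\Theta\le2$.
\item One reactant was produced at some time $r'\le\tau$. We charge $\ee^{\alpha\tau}$ to that production event.
\end{itemize}
At such an event, $d(r')\le2d(r'-)$, so $\psi(d(r'))\le2\psi(d(r'-))$ by concavity. By the Markov property and \eqref{eq:dyn}, the conditional mean of the charge is at most
\[
\ee^{\alpha r'}\big(1+2\alpha\psi(d(r'-))\big).
\]
The endpoints of $e$ are produced at a total rate of at most $2\bar u$. Using \eqref{eq:dyn} again, the third kind contributes at most $2\bar u\Theta$. This proves \eqref{eq:grad}.

\textbf{Step 3: the lag estimate.} For fixed $t$, consider
\[
\Psi(s):=\pi_{u(s)}Y_{s,t}+\ee^{-\lambda(t-s)}F(u(s))/\lambda .
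\]
We have $\Psi(t)=F(u(t))/\lambda$. Summing \eqref{eq:grad} along lattice paths shows that $|\Psi(0)-y(t)|\le C\ee^{-\alpha t}$.

Since $\partial_sY_{s,t}=-\ee^{-\lambda(t-s)}w_e-L_{u(s)}Y_{s,t}$, we obtain $\Psi'(s)=\dot u(s)\kappa(s,t)$, where
\[
\kappa(s,t):=\pi'_{u(s)}Y_{s,t}+\ee^{-\lambda(t-s)}F'(u(s))/\lambda .
\]
Let $\tilde Y$ be defined like $Y$, for the input that equals $u(s)$ before time $s$ and agrees with $u$ afterwards. For $r\le s$,
\[
\tilde Y_{r,t}=P^{u(s)}_{s-r}Y_{s,t}+\int_r^s\ee^{-\lambda(t-r')}P^{u(s)}_{r'-r}w_e\,\dd r' .
\]
Formula \eqref{eq:der} and Fubini's theorem then give
\[
\kappa(s,t)=\int_{-\infty}^s\pi_{u(s)}\nabla\tilde Y_{r,t}\,\dd r .
\]
The stationary mass balance at an endpoint of $e$ shows that $\pi_{u(s)}w_e\le\bar u$. Hence, by \eqref{eq:grad},
\[
|\kappa(s,t)|\le\alpha^{-1}(2+3\bar u\Theta)\,\ee^{-\alpha(t-s)} .
\]
Integrating $\Psi'$ over $[0,t]$ yields \eqref{eq:lag} with $\iota=0$ and $K=\lambda(2+3\bar u\Theta)/\alpha$. The condition $k_cK<\alpha\lambda$ of Lemma \ref{lem:reg} is \eqref{eq:kall}.

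\end{document}
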